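\documentclass[3p,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\mn}[1]{\left\|#1\right\|_{\mathrm{H}}}

\begin{document}
\begin{frontmatter}
\title{Learning Quantum Finite Automata with\\ Membership and Equivalence Queries Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deterministic finite automata can be learned in polynomial time from {\it membership} and {\it equivalence queries}. Quantum finite automata (QFA) can be exponentially smaller. Qiu learned them from an oracle that reveals the whole state vector, and asked whether the two classical queries can serve instead. We answer this question for languages recognized with bounded error. (1) Measure-once one-way QFA (MO-1QFA) are learnable in randomized polynomial time from membership and equivalence queries if and only if $\NP=\RP$. The hardness holds over a binary alphabet, even if the learner may propose general one-way QFA of any size that it has time to write down. Under the randomized exponential time hypothesis, learning needs time exponential in a fixed power of the problem size. (2) The same hardness holds for measure-many one-way QFA (MM-1QFA), and so does the same equivalence when the word length is bounded. (3) For every $\gamma>0$, it is NP-hard to tell whether the language of a given $n$-state bounded-error MM-1QFA needs at most $n^{\gamma}$ or at least $n^{1-\gamma}$ states. The main tool is a way of making membership queries useless without any cryptographic assumption.
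\end{abstract}
\end{frontmatter}

\section{Introduction}

{\it Model learning} is the task of reconstructing a finite automaton by asking questions about its behaviour. Its central result is due to Angluin \cite{Ang87}: a {\it deterministic finite automaton} (DFA) can be learned in polynomial time from two kinds of queries. A membership query (MQ) asks whether a word belongs to the unknown language. An equivalence query (EQ) proposes an automaton, and is answered by ``yes'' or by a word on which the proposal fails.

Both the queries and the representation matter. Without MQ, it is NP-hard to find a DFA that agrees with a sample and is within a polynomial of the optimal size \cite{PW93}. With MQ, the standard hardness results for succinct representations of regular languages rest on cryptography. Angluin and Kharitonov \cite{AK95} used digital signatures to make MQ useless, and obtained hardness for nondeterministic automata; see \cite{ARSV25} for regular expressions. NP-hardness in the presence of MQ is more difficult to establish. It is known, for example, for properly learning DNF formulas \cite{Fel09} and decision trees \cite{KST23}.

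{\it Quantum finite automata} (QFA) were introduced by Moore and Crutchfield \cite{MC00} in the measure-once one-way form (MO-1QFA), and by Kondacs and Watrous \cite{KW97} in the measure-many form (MM-1QFA). A survey is \cite{AY15}. With bounded error, these models recognize only regular languages, but they may need exponentially fewer states than a DFA \cite{AF98}. A version of Angluin's theorem that was polynomial in the number of {\it quantum} states would therefore give an exponential saving in model learning.

Qiu \cite{Qiu24} began the study of learning QFA with queries. He learned MO-1QFA and MM-1QFA from an {\it amplitude distribution} ($\boldsymbol{AD}$) oracle, which returns the internal state vector reached on a word, and he left open whether MQ and EQ can be used. Related work deals with numerical or statistical information. Juba \cite{Jub09} studied learning finite-state quantum sources from samples, and Chu \cite{Chu24} studied the active learning of QFA by numerical methods. Exact acceptance probabilities are computed by a weighted automaton of quadratic size, which can be learned as such from real-valued queries \cite{BBBKV00}. None of these results covers Angluin's setting, where the teacher knows a language and answers ``accept'' or ``reject''.

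We determine the complexity of that setting: {\it MO-1QFA are polynomially learnable with MQ and EQ if and only if $\NP=\RP$} (Theorem \ref{main}). The hardness direction is the main contribution. It allows hypotheses built from arbitrary quantum channels, and it extends to MM-1QFA (Theorem \ref{mm}). The construction also shows that the least number of states needed for the language of a given MM-1QFA is essentially inapproximable (Theorem \ref{min}). This minimization problem preserves the language, whereas the one in \cite{MQL12} preserves all acceptance probabilities.

A reduction from an NP-complete problem has to answer MQ without knowing a witness. We therefore let each example carry a transcript of the computation that produced it. A small QFA can check the transcript, and the reduction can read the label from it. The danger is that a hypothesis can read the label too. Proposition \ref{hide} removes this danger, and it plays the part that signatures play in \cite{AK95}.

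Several ingredients come from earlier work. Checking transcripts by fingerprints is classical \cite{Lip90}, and our length test is that of Ambainis and Freivalds \cite{AF98}. Showing data to a streaming algorithm before it knows which part will matter is the idea behind the commitments of Cormode, Dall'Agnol, Gur and Hickey \cite{CDGH23}. Our estimates use the discrepancy method \cite{Kre95,BNS92} and a streaming XOR argument in the spirit of \cite{AN21}. The starting point is a gap problem for matrix rank, of the kind studied in \cite{GRT26}. We derive the form that we need by the method of power sums and Hankel matrices, recently introduced for nearest codewords in \cite{OAI26} (see also \cite{Gao26,HS26}), and we claim no novelty for that method. The converse direction adapts the halving algorithm of Bshouty et al.\ \cite{BCGKT96}.

Section 2 fixes notation and recalls the automata. Section 3 treats MO-1QFA: we construct the hard languages, give the reduction, and then give a learning algorithm that uses an NP oracle. Section 4 treats MM-1QFA and state minimization. Section 5 summarizes the results and lists open problems.

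\section{Preliminaries on quantum computing and QFA}

\subsection{Basics in quantum computing}

We write $\|A\|$, $\|A\|_2$ and $\|A\|_1$ for the operator, Hilbert--Schmidt and trace norms. A {\it state} is a positive semidefinite matrix of trace one. An {\it observable} will always be a Hermitian matrix $O$ with $\|O\|\le1$. A {\it channel} is a map $\Phi(A)=\sum_iK_iAK_i^\dagger$ on $d\times d$ matrices with $\sum_iK_i^\dagger K_i=I$. Its adjoint $\Phi^*$ takes observables to observables. Conjugating the entries of all the $K_i$ gives another channel $\overline\Phi$.

The $d^2\times d^2$ matrix of a channel has Hilbert--Schmidt norm at most $d$. Indeed, its entries are those of the Choi matrix, which is positive semidefinite with trace $d$.

For a linear map $\Psi$ that preserves Hermitian matrices, put
\[
\mn{\Psi}=\max_\rho\|\Psi(\rho)\|_1=\max_{\rho,O}|\tr(O\Psi(\rho))|,
\]
where $\rho$ ranges over states and $O$ over observables. Splitting a Hermitian $A$ into its positive and negative parts gives $\|\Psi(A)\|_1\le\mn{\Psi}\|A\|_1$. Hence
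\begin{equation}\label{submult}
\mn{\Psi\circ\Psi'}\le\mn{\Psi}\mn{\Psi'}.
\end{equation}
An average of channels, each multiplied by a sign, has norm at most $1$.

\subsection{Review of one-way QFA}

\subsubsection{MO-1QFA and RFA}

An MO-1QFA with $n$ states over $\Sigma$ consists of a unit vector $|\psi_0\rangle\in\mathbb{C}^n$, unitary matrices $U(\sigma)$ for $\sigma\in\Sigma$, and a set of accepting basis states, with projector $P(a)$. It accepts $x_1\cdots x_k$ with probability $\|P(a)U(x_k)\cdots U(x_1)|\psi_0\rangle\|^2$.

For an automaton ${\cal M}$ and a language $L$, let $\err_{\cal M}(x)$ be the probability of accepting $x$ if $x\notin L$, and of not accepting $x$ if $x\in L$. We say that ${\cal M}$ {\it recognizes $L$ with error} $\epsilon$ if $\err_{\cal M}(x)\le\epsilon$ for all words $x$.

A {\it reversible finite automaton} (RFA) is a DFA in which every letter permutes the states. It is a special MO-1QFA. If an MO-1QFA recognizes $L$ with error $\epsilon<1/2$, then the minimal DFA of $L$ is an RFA \cite{BP02}.

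\subsubsection{MM-1QFA}

An MM-1QFA has a further unitary matrix for an end-marker $\$$, and its basis states are divided into accepting, rejecting and going states. After each symbol of $x\$$ it measures which of the three classes it is in. It continues only on the outcome ``going''.

\subsubsection{General 1QFA and programs}

A {\it general 1QFA} of dimension $d$ has an initial state, one channel for each letter, and a final two-outcome measurement. DFA, probabilistic automata and MO-1QFA with $n$ states are general 1QFA of dimension $n$. An MM-1QFA is one of dimension $n+2$. A finite classical control can be absorbed by multiplying the dimension by its number of states.

It is convenient to let the operations depend on the position. A {\it program} of dimension $d$ on $\{0,1\}^m$ is a family of channels $\Phi_{i,\sigma}$, and we write $\Phi_w=\Phi_{m,w_m}\circ\cdots\circ\Phi_{1,w_1}$. A {\it reversible program} of width $W$ is a family of permutations $\pi_{i,\sigma}$ of a set $Y$ of size $W$, applied in the same order. Together with a start element and an accepting subset of $Y$, it computes a Boolean function.

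\begin{definition}
Let $w$ be a random binary word of fixed length and $b$ a random bit, jointly distributed. The pair $(w,b)$ is {\it $(d,\eta)$-hidden} if $\mn{\E\,(-1)^b\Phi_w}\le\eta$ for every program of dimension at most $d$.
\end{definition}

In this case a general 1QFA of dimension at most $d$ that tries to compute $b$ from $w$ errs with probability at least $(1-\eta)/2$. To see this, let $\Pi$ be its accepting operator and $\rho$ its initial state, and put $O=2\Pi-I$. The error probability is $\frac12+\frac12\E\,(-1)^b\tr(O\Phi_w(\rho))$.

\section{Learning MO-1QFA}

Fix rational constants $0<\epsilon<\epsilon'<1/2$, for example $1/4$ and $1/3$. Implicit constants may depend on them.

\begin{definition}\label{learn}
The target is a language $L\subseteq\Sigma^*$ recognized with error $\epsilon$ by an automaton of the given class with at most $n$ states. The learner knows $n$ and $\Sigma$. An MQ on $x$ tells whether $x\in L$. An EQ on a hypothesis ${\cal H}$ returns ``yes'' if ${\cal H}$ recognizes $L$ with error $\epsilon'$, and otherwise returns a word $x$ with $\err_{\cal H}(x)>\epsilon'$.

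A randomized algorithm {\it learns the class in time} $t$, a nondecreasing function, if the following holds against every teacher. At every moment it has used at most $t(n+|\Sigma|+\ell)$ steps, where $\ell$ is the length of the longest counterexample so far. With probability at least $2/3$ it halts and outputs a correct hypothesis. The class is {\it polynomially learnable} if $t$ can be a polynomial.

In the {\it bounded-length} version, $\ell$ is given in advance, and a hypothesis is judged only on words of length at most $\ell$.
\end{definition}

Hypotheses are written out as matrices with entries in $\mathbb{Q}(\mathrm{i})$. Our lower bounds hold for any explicit format in which, in polynomial time, a hypothesis can be checked to be an automaton and its acceptance probabilities can be approximated.

\begin{theorem}\label{main}
The following statements hold for both versions of Definition \ref{learn}.
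\begin{enumerate}
\item[(1)] If MO-1QFA over $\{0,1\}$ are polynomially learnable with general 1QFA as hypotheses, then $\NP=\RP$. There is also a constant $\delta>0$ such that, if they are learnable with such hypotheses in time $t(k)=O(2^{k^\delta})$, then the randomized exponential time hypothesis is false.
\item[(2)] If $\NP=\RP$, then MO-1QFA are polynomially learnable with MO-1QFA as hypotheses.
\end{enumerate}
\end{theorem}

The condition $\epsilon<\epsilon'$ is inessential for MO-1QFA. A majority vote over a fixed tensor power lowers the error of the target to any positive constant, at a polynomial cost in states.

We outline the proof of (1). The reduction starts from a system ${\cal Q}$ of at most $N$ quadratic equations in $N$ unknowns over $\F_2$. With the convention $a_0=1$, each equation has the form
\begin{equation}\label{quad}
\sum_{k,l=0}^NQ_{kl}\,a_ka_l=0 .
\end{equation}
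Deciding solvability is NP-complete: a 3CNF formula gives such a system with $N$ linear in the number of clauses, by adding one unknown for each clause.

We first turn ${\cal Q}$ into a space of matrices with a large rank gap. From this we build a random encoding of a bit. A solution of ${\cal Q}$ lets a small automaton decode the bit, while if there is no solution, decoding needs exponential dimension. Finally, we add transcripts, so that the language is defined on all relevant words and does not depend on the solution.

\subsection{A rank gap}

\begin{proposition}\label{power}
Let $\K$ be an algebraically closed field of characteristic $2$, and let $h\ge2r\ge2$. Suppose that $\mu(0),\dots,\mu(2h-2)\in\K$ satisfy $\mu(2j)=\mu(j)^2$ for $j<h$, and that the matrix $(\mu(i+j))_{0\le i,j<h}$ has rank at most $r$. Then there is a set $S\subseteq\K$ with $|S|\le r$ such that $\mu(j)=\sum_{\alpha\in S}\alpha^j$ for $0\le j<h$. (Here $0^0=1$.)
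\end{proposition}

\begin{proof}
The first $r+1$ columns are dependent. So there is a monic polynomial $f=\sum_if_iz^i$ of degree at most $r$ with $\sum_if_i\mu(i+j)=0$ for $0\le j<h$. If $f=1$, take $S=\emptyset$.

Otherwise, define a linear functional $\Lambda$ on $\K[z]/(f)$ by $\Lambda(z^j)=\mu(j)$ for $j<\deg f$. By the recurrence, $\Lambda(z^j)=\mu(j)$ for all $j<h$. For $g=\sum_{j<\deg f}g_jz^j$ we get
\[
\Lambda(g^2)=\sum_jg_j^2\mu(2j)=\Lambda(g)^2 .
\]
Hence $\Lambda$ vanishes on nilpotent elements. It therefore has the form $\Lambda(g)=\sum_\alpha c_\alpha g(\alpha)$, where $\alpha$ runs over the distinct roots of $f$. Taking $g$ equal to $1$ at $\alpha$ and $0$ at the other roots gives $c_\alpha=c_\alpha^2$. Let $S=\{\alpha:c_\alpha=1\}$.
\end{proof}

\begin{proposition}\label{rankgap}
Given ${\cal Q}$ and $r\ge1$, one can construct in time $\mathrm{poly}(N,r)$ integers $h,J,q\le\mathrm{poly}(N,r)$ with $q\ge4$ a power of $2$, an $\F_2$-linear subspace ${\cal V}\subseteq(\F_q^{h\times h})^J$, and an $\F_2$-linear map $\lambda:{\cal V}\to\F_2$, such that:
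\begin{enumerate}
\item[(a)] if ${\cal Q}$ is solvable, some $M=(M_1,\dots,M_J)\in{\cal V}$ has $\lambda(M)=1$ and $\rank M_\nu\le1$ for all $\nu$;
\item[(b)] otherwise, every $M\in{\cal V}$ with $\lambda(M)=1$ has $\rank M_\nu>r$ for some $\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $h=(N+1)^2r+1$, and let $q$ be the least power of $2$ greater than $2Nh(r+1)$. Take unknown polynomials $\mu_{kl}(j)\in\F_2[x]$ of degree at most $2Nh$, for $0\le k,l\le N$ and $0\le j\le2h-2$. For $0\le j<h$ impose
\begin{align}
\mu_{kl}(2j)&=\mu_{kl}(j)^2,\label{c1}\\
\mu_{kl}(j)&=\mu_{lk}(j),\label{c2}\\
\mu_{0l}(j+1)&=\textstyle\sum_{k=0}^Nx^k\mu_{kl}(j),\label{c3}\\
\textstyle\sum_{k,l}Q_{kl}\,\mu_{kl}(j)&=0\quad\text{for each equation of }{\cal Q}.\label{c4}
\end{align}
These conditions are $\F_2$-linear in the coefficients of the unknowns. To each solution associate the $J=(N+1)^2q$ matrices
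\[
M_{k,l,\xi}=\big(\mu_{kl}(i+j)|_{x=\xi}\big)_{0\le i,j<h},\qquad\xi\in\F_q .
\]
Let ${\cal V}$ be the space of these tuples. By (\ref{c1}), $\mu_{00}(0)\in\F_2$. It is the upper left entry of $M_{0,0,0}$, and we call it $\lambda(M)$.

(a) Given a solution $a$, put $\alpha=\sum_ka_kx^k$ and $\mu_{kl}(j)=a_ka_l\alpha^j$. Then (\ref{c1})--(\ref{c4}) hold, $\lambda=1$, and every matrix has rank at most one.

(b) Suppose that $\lambda(M)=1$ and all the matrices have rank at most $r$. An $(r+1)$-minor of $(\mu_{kl}(i+j))_{i,j}$ is a polynomial of degree less than $q$ that vanishes on $\F_q$, so it is zero. Thus Proposition \ref{power} applies over the algebraic closure of $\F_2(x)$. It gives sets $S_{kl}$, whose union $S$ has at most $h-1$ elements.

For $\alpha\in S$, let $G_\alpha[k,l]\in\F_2$ be $1$ if $\alpha\in S_{kl}$ and $0$ otherwise. Then $\mu_{kl}(j)=\sum_{\alpha\in S}G_\alpha[k,l]\alpha^j$ for $j<h$. The vectors $(\alpha^j)_{0\le j\le h-2}$, $\alpha\in S$, are linearly independent. So (\ref{c2})--(\ref{c4}) hold for each $\alpha$ separately: $G_\alpha$ is symmetric, and
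\[
\alpha\,G_\alpha[0,l]=\sum_kx^kG_\alpha[k,l],\qquad\sum_{k,l}Q_{kl}G_\alpha[k,l]=0 .
\]
Since $\mu_{00}(0)=1$, some $\alpha$ has $G_\alpha[0,0]=1$. Put $a_k=G_\alpha[k,0]$. The first identity with $l=0$ gives $\alpha=\sum_ka_kx^k$. For general $l$ it then reads $\sum_ka_ka_lx^k=\sum_kG_\alpha[k,l]x^k$, so $G_\alpha[k,l]=a_ka_l$. By the second identity, $a$ solves ${\cal Q}$.
\end{proof}

\subsection{Encoding one bit}

\begin{proposition}\label{encode}
Given ${\cal Q}$ and $s\ge1$, one can construct in time $\mathrm{poly}(N,s)$ a circuit that samples a pair $(w,b)$ from uniform random bits, and a power of two $q\le\mathrm{poly}(N,s)$, such that:
\begin{enumerate}
\item[(a)] if ${\cal Q}$ is solvable, there is a reversible program on $\F_q\times\F_2$ which, for every possible pair $(w,b)$ and every $z$, takes $(0,z)$ to $(0,z+b)$ on reading $w$;
\item[(b)] otherwise, $(w,b)$ is $(4^s,2^{-s})$-hidden.
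\end{enumerate}
\end{proposition}

\begin{proof}
Apply Proposition \ref{rankgap} with $r=3s$. Let ${\cal S}=(\F_q^{h\times h})^J$, let $D$ be its dimension over $\F_2$, and let $T=D+s$. With $\Tr:\F_q\to\F_2$ the field trace, the $\F_2$-bilinear form
\[
\langle M,Z\rangle=\Tr\sum_{\nu,i,j}M_\nu[i,j]\,Z_\nu[i,j]
\]
is nondegenerate. Fix $\Delta\in{\cal S}$ with $\langle M,\Delta\rangle=\lambda(M)$ for all $M\in{\cal V}$.

Choose independently and uniformly $b\in\F_2$, $R\in{\cal V}^\perp$, and $u_{\nu i},v_{\nu i}\in\F_q^h$ for $\nu\le J$ and $i\le T$. Put
\[
S=\Big(\sum_{i=1}^Tu_{\nu i}v_{\nu i}^{\top}\Big)_{\nu\le J},\qquad Z=b\Delta+R+S .
\]
The word $w$ lists the $JT$ segments $u_{\nu i}\,v_{\nu i}\,u_{\nu i}$ and then $Z$. Everything is written in coordinates over $\F_2$.

(a) Take $M\in{\cal V}$ with $\lambda(M)=1$ and $M_\nu=f_\nu g_\nu^{\top}$. Then
\[
b=\langle M,Z\rangle+\sum_{\nu,i}\Tr\big((f_\nu^{\top}u_{\nu i})(g_\nu^{\top}v_{\nu i})\big).
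\]
The program has registers $(y,z)$. On a segment $u\,v\,u$ it adds $f_\nu^{\top}u$ to $y$, then adds $\Tr(y\,g_\nu^{\top}v)$ to $z$, and then adds $f_\nu^{\top}u$ to $y$ again, which restores $y=0$. At the end it adds $\langle M,Z\rangle$ to $z$. Each added quantity is $\F_2$-linear in the bits being read, so it can be added one bit at a time. Every such step is a permutation.

(b) Fix a program of dimension $d\le4^s$. For fixed $S$ and $Z$, orthogonality of characters gives
\[
\E_{b,R}\big[(-1)^b\,\mathbf{1}\{b\Delta+R+S=Z\}\big]
=2^{-D}\sum_{M\in{\cal V},\ \lambda(M)=1}(-1)^{\langle M,Z\rangle+\langle M,S\rangle}.
\]
Now $\langle M,S\rangle=\sum_{\nu,i}\Tr(u_{\nu i}^{\top}M_\nu v_{\nu i})$, and the segments are independent. Therefore
\begin{equation}\label{fourier}
\E\,(-1)^b\Phi_w=\sum_{M\in{\cal V},\ \lambda(M)=1}\Gamma^M\circ\Psi^M_{J,T}\circ\cdots\circ\Psi^M_{1,1}.
\end{equation}
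Here $\Gamma^M$ is a signed average of the channels applied on $Z$, and
\[
\Psi^M_{\nu,i}=\E_{u,v}\,(-1)^{\Tr(u^{\top}M_\nu v)}\,C_u\circ B_v\circ A_u,
\]
where $A_u,B_v,C_u$ are the channels applied on the three parts of that segment. All these factors have norm at most $1$. We claim that
\begin{equation}\label{disc}
\mn{\Psi^M_{\nu,i}}\le d^{3/2}q^{-(\rank M_\nu)/2}.
\end{equation}

Fix a state $\rho$ and an observable $O$. The number
\[
\tr\big(O\,C_uB_vA_u(\rho)\big)=\tr\big(C_u^*(O)\,B_v(A_u(\rho))\big)
\]
is an inner product $\langle\mathbf{x}_u,\mathbf{y}_v\rangle$. The vector $\mathbf{y}_v$ lists the matrix entries of $B_v$, so $\|\mathbf{y}_v\|\le d$. The other vector has norm $\|\mathbf{x}_u\|=\|C_u^*(O)\|_2\|A_u(\rho)\|_2\le\sqrt d$.

Let $H[u,v]=(-1)^{\Tr(u^{\top}M_\nu v)}$. The $(u,u')$ entry of $HH^{\top}$ is $q^h$ if $(u-u')^{\top}M_\nu=0$, and is zero otherwise. So $\|H\|=q^{h-(\rank M_\nu)/2}$, and
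\[
\big|\E_{u,v}H[u,v]\langle\mathbf{x}_u,\mathbf{y}_v\rangle\big|
\le q^{-2h}\|H\|\Big(\sum_u\|\mathbf{x}_u\|^2\Big)^{1/2}\Big(\sum_v\|\mathbf{y}_v\|^2\Big)^{1/2}
\le d^{3/2}q^{-(\rank M_\nu)/2}.
\]
This proves (\ref{disc}).

Every $M$ in (\ref{fourier}) has a component $M_\nu$ of rank at least $3s+1$. As $q\ge4$ and $d^{3/2}\le2^{3s}$, each of the $T$ factors belonging to this $\nu$ has norm at most $1/2$. There are at most $2^D$ terms. By (\ref{submult}), the sum has norm at most $2^{D-T}=2^{-s}$.
\end{proof}

\subsection{Making membership queries useless}

On words that the sampler cannot produce, the output of the decoder may depend on the solution of ${\cal Q}$. The target must reject such words, and for this it needs evidence of how $w$ was sampled. We give the evidence for $s$ independent samples first, and only afterwards announce which of their bits form the label. The next proposition shows that this is safe, even if the evidence contains the bits themselves.

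\begin{proposition}\label{hide}
Let $(\tau,w,b)$ be any random triple in which $\tau$ and $w$ are binary words of fixed lengths and $(w,b)$ is $(d^2,\eta)$-hidden. Take $s$ independent copies $(\tau_k,w_k,b_k)$ and an independent uniform $c\in\{0,1\}^s$, and put
\begin{equation}\label{word}
X=\tau_1\cdots\tau_s\;(c_1w_1c_1)\cdots(c_sw_sc_s),\qquad\beta=\sum_kc_kb_k\bmod2 .
\end{equation}
Then $(X,\beta)$ is $\big(d,\sqrt{d\,((1+\eta)/2)^s}\,\big)$-hidden.
\end{proposition}

\begin{proof}
Fix a program of dimension at most $d$, an initial state $\rho$ and an observable $O$. Let $\omega$ denote the $s$ triples, and let $\mathbf{b}=(b_1,\dots,b_s)$. The state $\rho_\omega$ reached after $\tau_1\cdots\tau_s$ does not depend on $c$. Let $\Theta_c$ be the channel applied on the rest of $X$, and let $O_c=\Theta_c^*(O)$. These depend on $\omega$ only through $w_1,\dots,w_s$. Since $\|\rho_\omega\|_2\le1$, the Cauchy--Schwarz inequality gives
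\begin{align}
\big|\E\,(-1)^\beta\tr(O\Phi_X(\rho))\big|^2
&=\big|\E_\omega\tr\big(\rho_\omega\,\E_c(-1)^{c\cdot\mathbf{b}}O_c\big)\big|^2\nonumber\\
&\le\E_\omega\big\|\E_c(-1)^{c\cdot\mathbf{b}}O_c\big\|_2^2\nonumber\\
&=\E_{c,c'}\,\E_\omega(-1)^{(c+c')\cdot\mathbf{b}}\tr(O_cO_{c'}),\label{cs}
\end{align}
where $c'$ is an independent copy of $c$. The words $\tau_k$ no longer occur.

Let $|\Omega\rangle=\sum_i|i\rangle|i\rangle$, which has squared norm at most $d$. As $O_{c'}$ is Hermitian,
\[
\tr(O_cO_{c'})=\langle\Omega|O_c\otimes\overline{O_{c'}}|\Omega\rangle
=\tr\Big((O\otimes\overline O)\,(\Theta_c\otimes\overline{\Theta_{c'}})(|\Omega\rangle\langle\Omega|)\Big).
\]
Fix $c$ and $c'$. The channel $\Theta_c\otimes\overline{\Theta_{c'}}$ is a composition $\Lambda_{s,w_s}\circ\cdots\circ\Lambda_{1,w_1}$, in which $\Lambda_k$ is a program of dimension at most $d^2$ reading $w_k$. The fixed channels for the letters $c_k$ and $c_k'$ are absorbed into its first and last steps.

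By independence, the signed average over $\omega$ of this channel is the composition of the maps $\E\,(-1)^{(c_k+c_k')b_k}\Lambda_{k,w_k}$. Such a map has norm at most $\eta$ if $c_k\ne c_k'$, and at most $1$ otherwise. Hence (\ref{cs}) is at most
\[
d\;\E_{c,c'}\,\eta^{|\{k:\,c_k\ne c_k'\}|}=d\Big(\frac{1+\eta}{2}\Big)^s.\qedhere
\]
\end{proof}

Next we show that a small MO-1QFA can check linear conditions. Some care is needed, because an MO-1QFA cannot recognize a nonempty finite language, and its error must be bounded on all words.

\begin{proposition}\label{check}
Let $e_1,\dots,e_g$, with $g\le m$, be affine forms with integer coefficients whose values on $\{0,1\}^m$ lie in $[-4,4]$. Let $L$ be the set of $X\in\{0,1\}^m$ on which all $e_i$ vanish and which a given reversible program of width $W$ accepts. For every integer $P>m$, some MO-1QFA with $W\cdot\mathrm{poly}(m)\cdot\log P$ states recognizes with error $\epsilon$ a language that agrees with $L$ on all words of length less than $P$.
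\end{proposition}

\begin{proof}
Let $\kappa=\lceil\sqrt{m/\epsilon}\,\rceil$. Choose a prime $p=O(m)$ with $p\ge\max(5,\kappa^2)$, and a set $\Xi\subseteq\F_p$ of size $\kappa^2$. For $X\in\{0,1\}^m$ write
\[
F_X(z)=\sum_{i=1}^ge_i(X)z^{i-1}=\varphi_0(z)+\sum_{j=1}^{|X|}X_j\varphi_j(z)\in\F_p[z],
\]
where the $\varphi_j$ are fixed polynomials of degree less than $m$. Since $p\ge5$, we have $F_X=0$ exactly when all $e_i(X)$ vanish. Extend $\varphi_j$ and the permutations $\pi_{j,\sigma}$ of the program to all $j\ge1$ with period $m$. The last expression for $F_X$, and the run of the program, are then defined for every word $X$.

The automaton ${\cal M}_1$ has basis states $(j,\xi,f,y)\in\{0,\dots,m-1\}\times\Xi\times\F_p\times Y$. Its initial state is $\kappa^{-1}\sum_\xi|0,\xi,\varphi_0(\xi),y_0\rangle$, where $y_0$ is the start element of the program. The letter $\sigma$ acts by the permutation
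\begin{equation}\label{step}
(j,\xi,f,y)\mapsto\big(j+1,\ \xi,\ f+\sigma\varphi_{j+1}(\xi),\ \pi_{j+1,\sigma}(y)\big),
\end{equation}
with the first coordinate reduced modulo $m$. A state is accepting if $f=0$ and $y$ is accepting. If $F_X=0$ and the program accepts $X$, then ${\cal M}_1$ accepts with probability $1$. Otherwise it accepts with probability at most $m/\kappa^2\le\epsilon$.

The automaton ${\cal M}_2$ tests the length, as in \cite{AF98}. By Hoeffding's inequality and a union bound, there are $k_1,\dots,k_A\in\mathbb{Z}_P$ with $A=O(\log P)$ such that
\[
\Big|\frac1A\sum_{a=1}^Ae^{2\pi\mathrm{i}k_aj/P}\Big|^2\le\epsilon\qquad\text{for all }j\not\equiv0\pmod P .
\]
Both letters act as $U=\mathrm{diag}(e^{2\pi\mathrm{i}k_a/P})$. Let $|\phi\rangle$ be the uniform superposition. The initial state is $U^{-m}|\phi\rangle$, and after a change of basis $|\phi\rangle$ is the only accepting state. Then ${\cal M}_2$ accepts with probability $1$ if $|X|\equiv m\pmod P$, and with probability at most $\epsilon$ otherwise.

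Take the tensor product, accepting when both factors accept. Every word is accepted with probability $1$ or at most $\epsilon$. Among the words of length less than $P$, the first case occurs exactly on $L$.
\end{proof}

We can now assemble the hard languages.

\begin{theorem}\label{gap}
Given ${\cal Q}$ and $s\ge1$, one can construct in time $\mathrm{poly}(N,s)$ a circuit deciding a language $L\subseteq\{0,1\}^m$ and a circuit sampling a distribution ${\cal D}$ on $\{0,1\}^m$, such that:
\begin{enumerate}
\item[(a)] if ${\cal Q}$ is solvable, an MO-1QFA with $\mathrm{poly}(N,s)$ states recognizes with error $\epsilon$ a language $L^*$ that agrees with $L$ on all words of length less than $2^s+m$;
\item[(b)] otherwise, every general 1QFA ${\cal H}$ of dimension $d$ satisfies, with respect to $L$,
\[
\E_{X\sim{\cal D}}\,\err_{\cal H}(X)\ge\frac12-\sqrt{d/2^s}.
\]
\end{enumerate}
\end{theorem}

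\begin{proof}
Write the sampler of Proposition \ref{encode} as a circuit made of the constant $1$ and half-adders $(x,x')\mapsto(y,y')=(x\wedge x',x\oplus x')$. Let the transcript $\tau$ list its random input bits and all gate outputs. Thus $b$ and the bits of $w$ occur at fixed places in $\tau$. Let ${\cal D}$ be the distribution of the word $X$ in (\ref{word}), and let $m$ be its length. Call $X$ {\it valid} if it lies in the support of ${\cal D}$.

A word of length $m$ is valid exactly when the following integer equations hold:
\begin{itemize}
\item $x+x'-2y-y'=0$ for each half-adder, and $y-1=0$ for each constant, in each $\tau_k$;
\item each bit of $w_k$ equals the corresponding bit of $\tau_k$;
\item the two copies of each $c_k$ are equal.
\end{itemize}
There are at most $m$ equations, and the corresponding affine forms take values in $[-3,2]$. On a valid word, $\beta$ can be computed from the $\tau_k$ and $c_k$. Define
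\[
L=\{X\in\{0,1\}^m:\ X\text{ is valid and }\beta=1\}.
\]
This language is decidable in polynomial time, with no knowledge of a solution of ${\cal Q}$.

(a) Add a control bit, initially zero, to the program of Proposition \ref{encode}(a). Do nothing on the transcripts. On $c_kw_kc_k$, add $c_k$ to the control bit, run the program on $w_k$ if the control bit is $1$, and add $c_k$ again. This reversible program has width $4q$ and computes $\beta$ on valid words. Apply Proposition \ref{check} with $P=2^s+m$.

(b) We may assume $d\le2^s$. Then $(w,b)$ is $(d^2,2^{-s})$-hidden. Since $(1+2^{-s})^s\le2$, Proposition \ref{hide} shows that $(X,\beta)$ is $(d,\sqrt{2d/2^s})$-hidden. So the average error is at least $\frac12-\frac12\sqrt{2d/2^s}$.
\end{proof}

\subsection{The reduction}

Suppose that ${\cal A}$ learns MO-1QFA in time $t$. Put $\zeta=(1/2-\epsilon')/5$. Algorithm 1 acts as a teacher for $L$. It declares ${\cal Q}$ solvable as soon as it fails to refute a hypothesis.

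\begin{algorithm}[ht]
\caption{Deciding ${\cal Q}$ with a learner ${\cal A}$}
\begin{algorithmic}[1]
\State Apply Theorem \ref{gap} with $s=N$. Let $n$ be the bound on the number of states in part (a).
\State Run ${\cal A}$ on $n$ (and $\ell=m$ in the bounded-length version) for at most $t(n+2+m)$ steps.
\State Answer each MQ according to $L$.
\For{each hypothesis ${\cal H}$ that ${\cal A}$ submits or outputs}
\State Draw $\lceil N/\zeta\rceil$ words from ${\cal D}$, and compute $\err_{\cal H}$ on each to within $\zeta$.
\If{some computed value exceeds $\epsilon'+\zeta$}
\State use that word as the counterexample
\Else
\State \Return ``solvable''
\EndIf
\EndFor
\State \Return ``unsolvable'' (also if ${\cal A}$ exceeds its time or submits a malformed hypothesis)
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{main}(1)]
There is a constant $C$ with $n+2+m\le N^C$ for $N\ge2$. Let $\delta=1/(2C)$. In both cases of the statement, the simulation lasts $O(2^{\sqrt N})$ steps. So every query has length $O(2^{\sqrt N})$, and every hypothesis has dimension $2^{O(\sqrt N)}$. We assume that $N$ is large.

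Suppose that ${\cal Q}$ is solvable. All words that occur have length less than $2^N+m$, so every MQ is answered correctly for the target $L^*$. Every counterexample has true error greater than $\epsilon'$ and has length $m$. Thus, until Step 9 is reached, ${\cal A}$ is talking to a legitimate teacher. With probability at least $2/3$, either Step 9 is reached first or ${\cal A}$ outputs a correct hypothesis within its time. A correct hypothesis also leads to Step 9.

Suppose that ${\cal Q}$ is unsolvable. By Theorem \ref{gap}(b), every hypothesis has average error at least $1/2-\zeta=\epsilon'+4\zeta$. So a word drawn from ${\cal D}$ has error at least $\epsilon'+3\zeta$ with probability at least $\zeta$. Any such word passes the test in Step 6. Each hypothesis therefore reaches Step 9 with probability at most $e^{-N}$, and the answer is ``solvable'' with probability $O(2^{\sqrt N}e^{-N})$.

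The running time is polynomial in $N$ and $t(N^C)$. If $t$ is a polynomial, then $\NP\subseteq\mathrm{BPP}$, which is equivalent to $\NP=\RP$ \cite{Ko82}. If $t(k)=O(2^{k^\delta})$, then 3SAT with $N$ clauses is decided in randomized time $2^{O(\sqrt N)}$. By the sparsification lemma \cite{IPZ01}, the randomized exponential time hypothesis excludes even time $2^{o(N)}$.
\end{proof}

\subsection{Learning with an NP oracle}

For the converse, we keep the set of all discretized automata that agree with the counterexamples so far, and we propose an average of randomly chosen members. Such an average is again a QFA. Indeed, the direct sum of $R$ automata, started in $R^{-1/2}\bigoplus_i|\psi_i\rangle$, accepts with the mean of their acceptance probabilities. We take $R$ to be a perfect square, so that the entries remain rational. Put $\eta=(\epsilon'-\epsilon)/3$.

\begin{proposition}\label{net}
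For $n,\ell\ge1$ there is a family ${\cal C}$ of $n$-state MO-1QFA with entries in $\mathbb{Q}(\mathrm{i})$, decodable in polynomial time from strings of length $B=O(|\Sigma|n^2\log(2n\ell))$, with the following property. For every MO-1QFA with at most $n$ states, some member of ${\cal C}$ has the same acceptance probabilities to within $\eta$ on all words of length at most $\ell$. The same holds for MM-1QFA.
\end{proposition}

\begin{proof}
Pad the automaton to $n$ states, and regard its initial vector as the first column of a further unitary matrix. A computation uses at most $\ell+2$ unitary matrices. So it suffices to approximate each to within $\theta=\eta/(2\ell+4)$ in operator norm.

A unitary matrix is within $\theta/2$ of one whose eigenvalues are at angular distance at least $\theta/2$ from $-1$. The latter equals $(I-\mathrm{i}H)(I+\mathrm{i}H)^{-1}$ for a Hermitian $H$ with $\|H\|=O(1/\theta)$. This expression equals $2(I+\mathrm{i}H)^{-1}-I$. It is unitary for every Hermitian $H$, and it is $2$-Lipschitz in $H$. Rounding $H$ to $O(\log(n/\theta))$ bits per entry is therefore enough. A code consists of the rounded matrices and the partition of the basis states.
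\end{proof}

We use the theorem of Bellare, Goldreich and Petrank \cite{BGP00}: given a satisfiable circuit, a randomized polynomial-time algorithm with an NP oracle outputs a uniformly distributed satisfying assignment, or reports failure. By repetition, the failure probability can be made exponentially small.

\begin{algorithm}[ht]
\caption{Learning on words of length at most $\ell$ with an NP oracle}
\begin{algorithmic}[1]
\State Let $E$ be an empty list of labelled words.
\For{$\lceil B/\eta\rceil+1$ rounds}
\State Let $V$ be the set of codes in ${\cal C}$ that have error at most $\epsilon+\eta$ on every word of $E$.
\State Draw $R$ independent uniform members of $V$, and let ${\cal H}$ be their direct sum.
\State Ask an EQ on ${\cal H}$. If the answer is ``yes'', \Return ${\cal H}$.
\State Otherwise label the counterexample by an MQ and add it to $E$.
\EndFor
\end{algorithmic}
\end{algorithm}

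\begin{proposition}\label{halving}
For a suitable $R=\mathrm{poly}(n,|\Sigma|,\ell)$, Algorithm 2 solves the bounded-length problem with probability at least $1-1/(10n)$. It asks $O(|\Sigma|n^2\log(2n\ell))$ queries, and runs in polynomial time with an NP oracle. This holds for MO-1QFA and for MM-1QFA, with hypotheses of the same type.
\end{proposition}

\begin{proof}
Membership in $V$ is decidable in polynomial time by rational arithmetic, so Step 4 can be carried out by \cite{BGP00}. The set $V$ always contains the approximation of the target from Proposition \ref{net}.

Take $R=O(\ell\log(2|\Sigma|)+\log(nB))$ large enough. By Hoeffding's inequality and a union bound, the following holds with the stated probability. The sampler never fails, and in every round, for every word of length at most $\ell$, the error of ${\cal H}$ is within $\eta$ of the mean error over $V$.

On a counterexample, this mean then exceeds $\epsilon'-\eta=\epsilon+2\eta$. So more than an $\eta$ fraction of $V$ has error above $\epsilon+\eta$ and is removed. Since $1\le|V|\le2^B$ throughout, this cannot happen in all $\lceil B/\eta\rceil+1$ rounds.
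\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
If $\NP=\RP$, the NP oracle can be simulated with negligible error. This settles the bounded-length version.

For the other version, run Algorithm 2 with $\ell=1$. Whenever a counterexample is longer than $\ell$, restart with $\ell$ equal to twice its length. With probability at least $2/3$, after at most $n$ runs we have either received ``yes'' or reached $\ell\ge2^n$. In the second case, time $2^{O(n)}$ is polynomial in the length of a counterexample, and we finish as follows.

Let $K$ be the size of the minimal DFA of the target. Two words leading to different states of this DFA are separated by some suffix. So they lead the MO-1QFA to unit vectors at distance at least $1/2-\epsilon$. A volume bound in $\mathbb{C}^n$ gives $K=2^{O(n)}$. We run Angluin's algorithm \cite{Ang87}, which takes time polynomial in $K$, $|\Sigma|$ and the counterexample length, and we minimize each of its hypotheses. If the result is an RFA, it is an MO-1QFA and we submit it.

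Otherwise, some letter $\sigma$ merges two states of the hypothesis. Let $u,u'$ reach these states, and let $v$ distinguish them. The minimal DFA of the target is an RFA, so for some $1\le j\le K^2$ the word $\sigma^j$ fixes both of the target states reached by $u$ and $u'$. The hypothesis separates $uv$ from $u'v$, but it does not separate $u\sigma^jv$ from $u'\sigma^jv$. It is therefore wrong on one of these four words. Trying $j=1,2,\dots$ with MQ finds a counterexample without an EQ.
\end{proof}

\begin{remark}
Proposition \ref{halving} shows that polynomially many queries always suffice in the bounded-length version, so the obstacle is computational. Allowing a quantum learner changes only the complexity class. Since $L$ has a known circuit, Algorithm 1 can answer MQ in superposition. The two proofs thus show that a polynomial-time quantum learner with classically described hypotheses exists if and only if $\NP\subseteq\mathrm{BQP}$.
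\end{remark}

\section{Learning MM-1QFA}

An MM-1QFA can halt, so it can recognize the finite language $L$ itself.

\begin{proposition}\label{mmcheck}
The language $L$ of Proposition \ref{check} is recognized with error $\epsilon$ by an MM-1QFA with rational entries and between $W$ and $W\cdot\mathrm{poly}(m)$ states. It can be constructed in polynomial time from the forms $e_i$ and the program.
\end{proposition}

\begin{proof}
Use the states $(j,\xi,f,y)$ and the initial vector of ${\cal M}_1$, now with $0\le j\le m+1$. Layers $0,\dots,m$ are going, and layer $m+1$ is rejecting. For $j<m$ the letters act by (\ref{step}), without reduction modulo $m$. They send layer $m$ to layer $m+1$ and layer $m+1$ to layer $0$, leaving the other coordinates unchanged.

Give every going state a halting twin, fixed by the letters. The end-marker exchanges each going state with its twin and fixes layer $m+1$. The twin is accepting if $j=m$, $f=0$ and $y$ is accepting, and is rejecting otherwise. All these maps are permutations. Words of length other than $m$ are rejected, and words of length $m$ are accepted with the same probability as by ${\cal M}_1$.
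\end{proof}

\begin{theorem}\label{mm}
Theorem \ref{main}(1) holds with MM-1QFA in place of MO-1QFA. In the bounded-length version, MM-1QFA are polynomially learnable, with MM-1QFA or with general 1QFA as hypotheses, if and only if $\NP=\RP$.
\end{theorem}

\begin{proof}
In the proof of Theorem \ref{gap}(a), use Proposition \ref{mmcheck} in place of Proposition \ref{check}, so that $L^*=L$. Algorithm 1 and its analysis are unchanged. The converse is Proposition \ref{halving}.
\end{proof}

\begin{remark}
The automaton of Proposition \ref{mmcheck} uses no interference. Choosing $\xi$ at random turns it into a probabilistic automaton with the same acceptance probabilities. Hence Theorem \ref{main}(1) also holds for classical bounded-error probabilistic automata as targets. It holds for general 1QFA as targets as well, since they include MO-1QFA.
\end{remark}

Finally, a small automaton remains hard to find even when a correct automaton is given.

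\begin{theorem}\label{min}
Fix $0<\gamma<1/2$. Given an $n$-state MM-1QFA over $\{0,1\}$ that recognizes some language $L$ with error $\epsilon$, it is NP-hard under deterministic reductions to distinguish the following cases:
\begin{enumerate}
\item[(a)] an MM-1QFA with at most $n^\gamma$ states recognizes $L$ with error $\epsilon$;
\item[(b)] every general 1QFA that recognizes $L$ with error $\epsilon'$ has dimension at least $n^{1-\gamma}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $L$ from Theorem \ref{gap} with $s=\lceil A\log_2N\rceil$, where the constant $A$ is chosen below. For large $N$ we have $s\le N$. So all the polynomial factors below are at most $N^C$, for a constant $C$ that does not depend on $A$.

Whether or not ${\cal Q}$ is solvable, an explicit reversible program of width $2^{s+1}$ computes $\beta$ on valid words. It adds each $b_k$ to its own register while reading $\tau_k$, and adds $c_kb_k$ to an output bit at the first copy of $c_k$. Proposition \ref{mmcheck} turns this program, in polynomial time, into an MM-1QFA for $L$ with $n$ states, where $N^A\le2^s\le n\le2^sN^C$. This is the output of the reduction.

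If ${\cal Q}$ is solvable, the program of width $4q$ gives an MM-1QFA for $L$ with at most $N^C\le n^{C/A}$ states. If not, Theorem \ref{gap}(b) shows that error $\epsilon'$ requires
\[
d\ge(1/2-\epsilon')^2\,2^s\ge(1/2-\epsilon')^2\,n^{1-C/A}.
\]
Any $A>C/\gamma$ proves the claim for large $N$.
\end{proof}

\section{Concluding remarks}

We have answered the question of \cite{Qiu24} on membership and equivalence queries, for languages recognized with bounded error. Angluin's theorem extends to MO-1QFA exactly when $\NP=\RP$. The same hardness holds for MM-1QFA and for general one-way QFA, and a close approximation to the smallest MM-1QFA for a language is NP-hard to find even from an explicit automaton. The efficient algorithms of \cite{Qiu24} thus depend on the extra information in the $\boldsymbol{AD}$ oracle, unless $\NP=\RP$.

Our hardness results concern hypotheses that are one-way automata. They cannot cover arbitrary circuits as hypotheses, because the reduction itself holds a circuit for $L$. Hardness for arbitrary hypotheses is usually derived from cryptographic assumptions, as in \cite{AK95}.

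Three problems remain. First, Angluin's algorithm learns an $n$-state MO-1QFA in time $2^{O(n)}\mathrm{poly}(\ell)$ over a fixed alphabet, while our conditional lower bound has only a small power $\delta$ in the exponent. The true exponent is unknown. Second, for MM-1QFA we have proved the converse only for words of bounded length. Third, our reduction cannot supply exact acceptance probabilities, since these may depend on the solution of ${\cal Q}$. It therefore leaves open whether a QFA of polynomial size can be recovered efficiently from such probabilities.

\end{document}
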